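\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}

\newcommand{\val}{\mathsf{Val}}
\newcommand{\mix}{\mathsf{mix}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\RF}{\mathsf{RF}}

\title{The Smoothed Complexity of Oblivious Policy Iteration and of Random-Facet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that perturbing the nonzero transition probabilities of a Markov Decision Process does not make any \emph{oblivious} variant of Policy Iteration efficient. Such a variant fixes in advance, possibly at random, which action numbers it will examine in each step, without knowing which actions share a state, and it makes the best improving switches among the examined actions. Examples are Howard's, Bland's and Cunningham's rules and Random-Edge. For every oblivious variant we give reachability MDPs of size $M$, with initial policies, on which it takes $2^{M^{c}}$ iterations with high probability, where $c>0$ is an absolute constant. The bound survives all perturbations of the probabilities by up to $\frac12-M^{-c}$, and it holds with high probability when they are drawn independently and uniformly from $[0,1]$. We prove the same for Random-Facet. We also show that, for Howard's rule and Random-Edge, no construction of this form on $N$ states survives all perturbations of radius $\frac12-\frac1N$.
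\end{abstract}

\section{Introduction}

A \emph{Markov Decision Process} (MDP) describes an agent who steers a random process by choosing an action at each state. The standard method for finding an optimal policy is \emph{Policy Iteration} (PI) \cite{Howard,Puterman}, which repeatedly evaluates the current policy and switches some states to actions that look better. There is one variant of PI for each way of choosing the switches. Howard's PI switches every state that can be improved, and the variants that switch a single state are pivoting rules for the Simplex algorithm on the linear program of the MDP.

Many variants are known to be slow in the worst case. Melekopoglou and Condon \cite{MC} treated several single-switch rules. Fearnley \cite{Fearnley}, building on Friedmann's work on parity games \cite{Friedmann}, treated Howard's PI. Friedmann, Hansen and Zwick \cite{FHZ11,FHZ14} proved subexponential lower bounds for Random-Edge, Random-Facet and Random-Bland, and Avis and Friedmann \cite{AF} proved an exponential one for Cunningham's rule. Recent work has turned to whole families of rules \cite{DM,Black,DLMM}. The closest to ours is that of Disser, Loho, Maat and Mosis \cite{DLMM}, on deterministic single-switch rules that have little or no memory and see only certain rankings of the improving actions.

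\emph{Smoothed analysis} \cite{ST} asks whether such examples survive noise. For deterministic MDPs and games with perturbed rewards, there are algorithms of polynomial smoothed complexity \cite{LS24,LS26,ACL}. For stochastic MDPs, Christ and Yannakakis \cite{CY} studied the model in which the graph is kept and the nonzero parameters are perturbed. They proved that Howard's PI needs $2^{\Omega(N^{1/3})}$ iterations on a total reward MDP with $N$ states under all perturbations of radius $1/N$. They also gave robust bounds for three deterministic single-switch rules. They asked whether similar bounds hold for other rules, in particular Random-Edge and Random-Facet, whether the bound for Howard's PI extends to the reachability criterion, and which perturbations, if any, lead to polynomial running time.

The question about other rules matters because a lower bound for one rule says little about a smoothed model. The theorem of Spielman and Teng is itself about one well-chosen rule. One could therefore hope that a suitable order of switches, or suitable randomization, would let PI profit from noise.

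\subsection{Our Results}

We show that no order of switches that is chosen in advance can do so. Number the actions of the MDP. A \emph{schedule} is a sequence of sets of numbers. In step $t$, the actions whose numbers are in the $t$-th set are offered, and each state takes the best improving action offered to it, if there is one. An \emph{oblivious rule} draws a schedule from a distribution that depends only on the number of actions. The schedule need not be computable or treat the actions evenly, and it may mix single switches with large simultaneous ones. Steps in which nothing is switched are free. The class contains Howard's PI, Bland's rule, Random-Bland, Cunningham's rule and Random-Edge.

Our main result (Theorem~\ref{thm:main}) is a family of reachability MDPs of size polynomial in $n$, in which every random transition is a fair coin. For every oblivious rule there is a numbering of the actions such that, from a fixed initial policy, the rule takes at least $2^n$ iterations with probability $1-e^{-\Omega(n^3)}$. This remains true when an adversary changes the bias of each coin to any value in $[\frac1n,1-\frac1n]$.

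Random-Facet is not defined by a schedule, because its subproblems depend on the current policy. We prove the same bound for it on a simpler version of the construction (Theorem~\ref{thm:rf}).

We then consider still larger perturbations. Both lower bounds hold with probability $1-O(1/n)$ when the biases are independent with densities bounded by a constant, for instance uniform on $[0,1]$ (Theorem~\ref{thm:random}). Adversarial perturbations behave differently. In every MDP on $N$ states that is built from coins and in which all policies terminate, there are biases in $\{\frac1N,1-\frac1N\}$ for which Howard's PI, Cunningham's rule and Random-Edge are polynomial (Theorem~\ref{thm:easy}). So the range of biases in our main result is the best possible, up to the degree of the polynomial relating $n$ to $N$. In contrast, Simple PI can be exponential for all biases in $(0,1)$ \cite{CY}.

These results answer the three questions above. Our bounds have the form $2^{M^{c}}$ in the size $M$, with $c=1/38$. We have not optimized $c$, and it is much smaller than the exponents known for individual rules in the worst case. The main result does not cover rules that choose what to examine by looking at the run, such as Dantzig's or Zadeh's, or schedules that know which actions share a state.

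\subsection{Outline of proof techniques}

As in \cite{Friedmann,Fearnley,FHZ11}, the MDP simulates a counter. A digit is raised by closing a cycle that has a tiny exit probability; we call such a cycle a \emph{lock}. Many locks try to close at once, and the least significant one must win every time. There are three obstacles.

First, constant noise changes the probability of a chain of $k$ coins by a factor exponential in $k$. So the digits cannot get their weights from separate gadgets, as they do in \cite{CY}. We derive each scale from the previous one through nested intervals, in the spirit of \cite{MC}. Only a constant number of further scales are generated separately.

Second, a schedule may ignore a set of actions for as long as it likes, and so block any lock that needs one of them. We therefore place a monotone threshold circuit inside each lock, with coins as AND gates and controlled states as OR gates. The lock can close once a certain \emph{fraction} of its actions has been offered, whichever they are. More significant locks have higher thresholds. A step that offers many actions could cross all thresholds together, so a second structure, the \emph{lane}, keeps resetting the locks whose turn has not come. It is a threshold version of Friedmann's deceleration lane \cite{Friedmann}. As in \cite{FHZ11,FHZ14}, we speed up a switch by giving it many parallel copies.

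Third, we number the actions at random and need concentration whenever the counter moves. Since idle steps are free, there is no bound on the length of the schedule. We show that all relevant times nevertheless lie in a set of size $\exp(O(n^2\log^7 n))$ that depends only on the schedule.

\medskip
\noindent{\bf Organization of the paper.}
Section 2 gives definitions, and Section 3 builds the counter. Section 4 treats Random-Facet, and Section 5 treats oblivious rules. Section 6 considers larger perturbations. Section 7 states the consequences for the Simplex algorithm.

\section{Preliminaries}

A \emph{coin MDP} has three kinds of states. There are two sinks, the \emph{target} and the \emph{losing sink}. A \emph{controlled} state has one or more deterministic actions. A \emph{coin} moves to one of two successors, with probabilities $p$ and $1-p$; we call $p$ its \emph{bias}. Several actions of a controlled state may lead to the same successor, and we call them copies of one \emph{move}. We write $m$ for the number of actions at controlled states. The \emph{size} is $m$ plus the number of states.

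A policy $\pi$ selects an action at each controlled state, and we identify it with the set of selected actions. The value $\val(s)$ of a state under $\pi$ is the probability of reaching the target from it. The MDP is \emph{stopping} if every policy reaches a sink with probability 1. The \emph{appeal} of an action is the value of its successor, and the action is \emph{switchable} if its appeal exceeds the value of its state. A move is \emph{best} if its appeal is strictly greater than that of every other move at its state.

We use the standard facts about PI on stopping MDPs \cite{Puterman}. A policy is optimal if and only if no action is switchable. If some states take switchable actions, then no value decreases, and the new value of each of these states is at least the old appeal of its new action.

\begin{defin}[oblivious rule]
Let the actions be numbered $1,\dots,m$. A \emph{schedule} is a sequence $O_1,O_2,\ldots\subseteq[m]$ in which every number occurs infinitely often. Step $t$ \emph{offers} the actions with numbers in $O_t$. Every state that is offered a switchable action takes an offered action of greatest appeal, with ties broken arbitrarily. An \emph{iteration} is a step that changes the policy. An \emph{oblivious rule} gives, for each $m$, a probability distribution on schedules.
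\end{defin}

Howard's PI has $O_t=[m]$. Cunningham's rule offers single actions in cyclic order. Random-Edge offers independent uniformly random single actions. For Bland's rule, let $B_0$ be empty and let $B_k$ consist of $2^m$ repetitions of $(B_{k-1},\{k\})$. There are fewer than $2^m$ policies, so by induction $B_k$ runs Bland's rule until none of $1,\dots,k$ is switchable. The schedule repeats $B_m$.

Time $t$ is the moment after step $t$. The interval $(t,t']$ consists of the steps $t+1,\dots,t'$, and it offers a move if one of these steps offers a copy of it. We often use the following fact: if a move is best at all times $t,\dots,t'-1$ and is offered in $(t,t']$, then it is selected from its first offer until time $t'$.

\paragraph{Random-Facet.}
We use the formulation in \cite{FHZ14} of the rule of \cite{Kalai,MSW}. For a set of actions $F\supseteq\pi$, the call $\RF(F,\pi)$ returns $\pi$ if $F=\pi$. Otherwise it picks $x\in F\setminus\pi$ uniformly and computes $\pi'=\RF(F\setminus\{x\},\pi)$. If $x$ is not switchable under $\pi'$, it returns $\pi'$. If $x$ is switchable, it switches to $x$, obtaining $\pi''$, and returns $\RF(F,\pi'')$. The returned policy is \emph{optimal for $F$}, meaning that no action of $F$ is switchable.

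\paragraph{Smoothed model.}
We use the structured model of \cite{CY}, in which only nonzero probabilities are perturbed. All our coins are fair before perturbation. Throughout, $n$ is sufficiently large and $\delta=1/n$. Biases are \emph{admissible} if they all lie in $[\delta,1-\delta]$. This is a perturbation radius of $\frac12-\frac1n$. In Sections 3 to 5 the biases are arbitrary admissible numbers.

\section{A robust counter}

\subsection{Gadgets}

\paragraph{Mixers.}
A \emph{mixer} $\mix(x,y)$ of \emph{order} $a$ is a chain of $an^2$ coins, of the kind used in \cite{MC,CY}. Each coin either goes to $x$ or continues along the chain, and the last one continues to $y$. We identify the mixer with its first coin. Its value is $(1-w)\val(x)+w\val(y)$, where the \emph{weight} $w$ lies in $[\delta^{an^2},\delta^a]$, since $(1-\delta)^{n^2}\le\delta$.

\paragraph{Stages.}
Let $h=3n$ and $\Delta=1/(2h+2)$. Let $L$ be the power of two in $[n^5,2n^5)$, and let $D=\frac12\log_2L\,(\log_2L+1)$. Batcher's sorting network on $L$ inputs has depth $D$ \cite{Batcher}, and on bits a comparator is an AND gate together with an OR gate. So for each $g\in\{1,\dots,2h+1\}$ there is a monotone circuit of fan-in two, with depth at most $D$ and at most $LD$ gates, whose output is true if and only if at least $g\Delta L$ inputs are true.

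A \emph{stage} of \emph{grade} $g$ is a copy of this circuit in the MDP. An AND gate is a coin whose successors are its two inputs. An OR gate is a controlled state with a move to each of its inputs. The $L$ inputs of the circuit are controlled states called \emph{leaves}. Each leaf has one \emph{slow} action and several other moves called \emph{escapes}, whose successors are specified later. A leaf is \emph{on} if it selects its slow action.

A leaf or gate is \emph{sealed} if every leaf that it can reach inside the stage, under the current policy, is on. By induction, a sealed gate is true when the leaves that are on are set to true. Hence a sealed output requires at least $g\Delta L$ leaves to be on.

\subsection{The construction}

The counter uses $h$ \emph{locks}, which are built differently in Sections 4 and 5. Each lock has an \emph{entry} state and a \emph{goal} state, and under any policy it is either \emph{closed} or \emph{open}.

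Let $u_n$ be the target and $v_n$ the losing sink. Level $i$, for $0\le i\le n$, has four coins $x_{i,0},\dots,x_{i,3}$. The successors of $x_{i,a}$ are $v_i$ and $x_{i,a+1}$, where $x_{i,4}=u_i$. For $i\ge1$, level $i$ also has the following.
\begin{itemize}
\item Locks $(i,a)$ for $a=1,2,3$. Lock $(i,a)$ has entry $e_{i,a}$, goal $x_{i,a}$ and \emph{rank} $3(i-1)+a$.
\item A controlled state $\sel_i$ with moves to $e_{i,1}$ and $e_{i,3}$.
\item Mixers $z_i=\mix(e_{i,2},v_i)$ and $v_{i-1}=\mix(\sel_i,v_i)$ of order 6. Their weights lie in $[\kappa,\delta^6]$, where $\kappa=\delta^{6n^2}$.
\item A mixer $u_{i-1}=\mix(v_{i-1},u_i)$ of order $6n^2+6$. Its weight lies in $[\kappa',\kappa\delta^6]$, where $\kappa'=\delta^{(6n^2+6)n^2}$.
\end{itemize}
The states $x_{i,0}$ and $z_i$ are the \emph{main sources}. Let $C$ denote the largest value of a main source under the current policy. Put $\mu_0=\kappa\delta^5(\kappa'\delta^4)^n$ and $\mu=\mu_0(\kappa\delta)^n$, so that $\mu=\delta^{O(n^5)}$. Both kinds of lock will have the following property.

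\begin{property}\label{prop:lock}
Under every policy, the entry of a closed lock has the value of its goal, and the entry of an open lock has value at most $C+\mu/2$.
\end{property}

\paragraph{Reading the counter.}
Lock $(i,2)$ is \emph{engaged} if it is closed. Lock $(i,1)$ or $(i,3)$ is engaged if it is closed and $\sel_i$ selects its entry. The \emph{digit} $d_i$ is the largest $a$ for which $(i,a)$ is engaged, and is 0 if there is none. Let $i^*$ be the highest level with an even digit; it exists because $d_0=0$. The \emph{reading} of the policy is $(d_n,\dots,d_{i^*})$. The \emph{top main source} is $x_{i^*,0}$ if $d_{i^*}=0$, and $z_{i^*}$ if $d_{i^*}=2$.

A lock $(i,a)$ with $i\ge i^*$ is \emph{retained} if $a=d_i$ and \emph{active} if $a>d_i$. All other locks are \emph{inactive}.

There are $3\cdot2^n-2$ readings. Let $(i,a)$ be the active lock of least rank. The lexicographic \emph{successor} of the reading keeps the digits above level $i$, has $d_i=a$, and has $d_{i-1}=0$ if $a$ is odd. Note that $a$ is odd only when $i=i^*$, and that a reading and its successor have different top main sources.

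\begin{proposition}\label{prop:counter}
Assume Property~\ref{prop:lock}, and fix any policy. The top main source has value $C\in[\delta^4,1-\delta]$, and the other main sources have value at most $C-\mu$. The goal of a retained or active lock has value at least $C+\mu$. The goal of an inactive lock has value at most $C-\mu$.
\end{proposition}

\begin{proof}
Let $c\le C$ be the value of the top main source, and let $G_i=\val(u_i)-\val(v_i)$. If $G_i>0$, then the values of $v_i,x_{i,0},\dots,x_{i,3},u_i$ increase, with gaps of at least $\delta^4G_i$. Suppose also that $(i,a)$ is engaged. Then $z_i$ (if $a=2$) or $v_{i-1}$ (if $a$ is odd) lies below $x_{i,a}$ by an amount in $[\kappa\delta^4G_i,\delta^6G_i]$. If $a$ is odd, we also have $\kappa'\delta^4G_i\le G_{i-1}\le\kappa\delta^6G_i$.

We have $G_n=1$. By downward induction, the intervals $[\val(v_i),\val(u_i)]$ for $i\ge i^*$ are nested, contain $c$, and satisfy $\kappa\delta^5G_i\ge\mu_0$. It follows that
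\begin{equation}\label{eq:between}
\val(x_{i,d_i-1})+\mu_0\le c\le\val(x_{i,d_i})-\mu_0\qquad\text{if $i\ge i^*$ and $d_i\ge1$.}
\end{equation}
If $d_{i^*}=0$, then $c=\val(x_{i^*,0})\le\val(x_{i^*,1})-\mu_0$. So the goals of retained and active locks have value at least $c+\mu_0$. Every other $x_{i,a}$ with $i\ge i^*$ and $a\le3$, except the top main source, has value at most $c-\mu_0$. Also $\delta^4\le\val(x_{n,0})\le c\le\val(x_{n,3})\le1-\delta$.

Let $i\ge i^*$. Since $C-\val(v_i)\ge\delta^4G_i$, a mixer $\mix(y,v_i)$ of order 6 with $\val(y)\le C+\mu/2$ has value at most
\begin{equation}\label{eq:drop}
C+\mu/2-\kappa\delta^4G_i\le C-\kappa\delta^4G_i/2\le C-\mu_0.
\end{equation}
This applies to $z_i$ when $(i,2)$ is open. If $(i,2)$ is closed and $z_i$ is not the top main source, then $d_i=3$, and $\val(z_i)\le c-\mu_0$ by \eqref{eq:between}.

Now suppose $i^*\ge1$, and write $G=G_{i^*}$. The state $\sel_{i^*}$ selects an open lock, or else $d_{i^*}=2$ and it selects the closed lock $(i^*,1)$, whose goal is below $c$. So \eqref{eq:drop} applies to $v_{i^*-1}$. Since $\val(u_{i^*})\le C+G$, we get
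\[
\val(u_{i^*-1})\le C-\kappa\delta^4G/4+\kappa\delta^6G\le C-\mu_0.
\]
Finally, suppose $u_i$ and $v_i$ have value at most $C-b$, where $b\ge\mu/(\kappa\delta)$. Then so does every $x_{i,a}$, and all entries at level $i$ have value at most $C+\mu/2$. Hence $z_i$, $v_{i-1}$ and $u_{i-1}$ have value at most $C-\kappa\delta b$. Starting from level $i^*-1$ with $b=\mu_0$, we find that all goals and main sources below level $i^*$ have value at most $C-\mu$.

Every main source other than the top one thus has value at most $C-\mu$. So $c=C$, and all the claims follow.
\end{proof}

\section{A smoothed lower bound for Random-Facet}

\subsection{Simple construction}

The lock of rank $r$ is one stage of grade $2r$. Its entry is $\mix(\text{output},\text{goal})$, with order chosen so that the weight is at most $\mu\delta^{D+2}$. The slow action of each leaf leads to the entry, and each leaf has an escape to every main source. Every move other than a slow action has $L$ copies. The lock is closed if its output is sealed. In the initial policy no leaf is on.

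Under any policy, every state of a lock can reach a goal or a main source, and from there the chain $v_i,v_{i+1},\dots,v_n$. So the MDP is stopping. From the entry of a closed lock, the walk reaches the goal with probability 1. In an open lock, each visit to the entry is followed by an escape, before the next visit, with probability at least $\delta^{D+1}$. So the walk leaves through the goal with probability at most $\delta\mu$, and Property~\ref{prop:lock} holds.

A set $F$ of actions is \emph{complete} if it contains a copy of every move other than the slow actions. The lock of rank $r$ is \emph{available} in $F$ if $F$ contains at least $2r\Delta L$ of its slow actions.

\begin{lemma}\label{lem:opt}
Let $F$ be complete, and let $\pi\subseteq F$ be optimal for $F$.
\begin{enumerate}[(a)]
\item No leaf of an inactive lock is on.
\item In an active lock, every slow action outside $\pi$ is switchable. In particular, its slow actions in $F$ belong to $\pi$.
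\item For $i\ge i^*$, the digit $d_i$ is the largest $a$ such that $(i,a)$ is available in $F$, or 0 if there is none.
\end{enumerate}
\end{lemma}

\begin{proof}
Every leaf has value at least $C$, because $F$ contains an escape to the top main source. By Proposition~\ref{prop:counter}, the entry of an inactive lock has value below $C$, and the entry of an active lock has value above $C$. This gives (a) and (b).

A retained lock is closed, and hence available. Suppose that an active lock $(i,a)$ is available. By (b), its output is true on the leaves that are on. Sealed gates have the value of the entry, and unsealed gates have less. Since no OR gate has a switchable move, induction on depth shows that every true gate is sealed. So the lock is closed. If $a=2$, it is engaged. If $a$ is odd, then $\sel_i$ selects an entry of value at least $\val(x_{i,a})\ge C+\mu$, which must belong to a closed lock $(i,a')$ with $a'\ge a$. In both cases $d_i\ge a$, a contradiction.
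\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:rf}
The simple construction has size at most $n^{38}$. For all admissible biases, Random-Facet started at the initial policy makes at least $2^n$ switches with probability $1-e^{-\Omega(n^3)}$.
\end{theorem}

\begin{proof}
The size bound is immediate. We unroll the first recursive calls of $\RF(F,\pi)$. Give the actions independent uniform labels in $[0,1]$. For $x\in F\setminus\pi$, let $F_x$ consist of $\pi$ and the actions of $F$ whose label is at most that of $x$. The algorithm considers the actions $x\in F\setminus\pi$ in order of increasing label. When it considers $x$, the current policy is optimal for $F_x\setminus\{x\}$. If $x$ is switchable, it makes the switch and calls $\RF(F_x,\cdot)$ with fresh labels.

For each word $\omega\in\{1,3\}^{n-i}$, where $1\le i\le n$, draw an independent labeling $U_\omega$. We define a set $X_\omega$ and a number $p_\omega$ recursively. For the empty word they are the set of all actions and the number 1. For $q\le p_\omega$, put
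\[
X_\omega(q)=\{x\in X_\omega: p_\omega U_\omega(x)\le q\}.
\]
For $a=1,2,3$, let $q_{\omega,a}$ be the least $q$ such that $(i,a)$ is available in $X_\omega(q)$, or $p_\omega$ if there is none. For odd $a$, put $p_{\omega a}=q_{\omega,a}$ and $X_{\omega a}=X_\omega(q_{\omega,a})$.

Call $\omega$ \emph{typical} if $p_\omega\ge(6i+1)\Delta$, the set $X_\omega(\Delta)$ is complete, and $|q_{\omega,a}-2r\Delta|\le\Delta/2$ for each $a$, where $r$ is the rank of $(i,a)$. The first condition holds for the empty word, and it holds for $\omega a$ whenever $\omega$ is typical. The number $p_\omega$ depends only on the labels of slow actions above level $i$. Given these labels, every other action lies in $X_\omega(q)$ independently with probability $q$. So if the first condition holds, Hoeffding's inequality \cite{Hoeffding} shows that the others fail with probability at most $n^{O(1)}e^{-\Delta^2L/2}$. By a union bound, all words are typical with probability $1-e^{-\Omega(n^3)}$. Assume that they are.

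We find for each $\omega$ a call $\RF(F,\pi)$, which we run with the labels $U_\omega$, such that:
\begin{enumerate}[(i)]
\item $X_\omega\subseteq F$, and neither $\pi$ nor $F\setminus X_\omega$ contains a slow action of level at most $i$.
\item At each level above $i$, the highest lock available in $F$ has odd $a$ and is available in $\pi$.
\end{enumerate}
The initial call serves for the empty word. Given the call for $\omega$ and $a\in\{1,3\}$, let $x$ be the slow action whose label makes $(i,a)$ available. Let $\pi'$ be the policy when $x$ is considered. The set $F_x\setminus\{x\}$ is complete, and $q_{\omega,1}<q_{\omega,2}<q_{\omega,3}$. By Lemma~\ref{lem:opt}(c), the digits of $\pi'$ above level $i$ are odd, and $d_i=a-1$. So $(i,a)$ is active, and all locks below level $i$ are inactive.

By Lemma~\ref{lem:opt}(b), the algorithm switches to $x$ and calls $\RF(F_x,\pi'')$, where $(i,a)$ is available in $\pi''$. The retained locks above level $i$ are available in $\pi''$ as well, so (ii) holds for this call. Lemma~\ref{lem:opt}(a) gives (i). We assign this call to $\omega a$. It is identified before its labels are used, so they are fresh as required. The $2^{n-1}$ calls with $i=1$ make two such switches each.
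\end{proof}

\section{A smoothed lower bound for every oblivious rule}

\subsection{Full construction}

Put
\[
K=D+3,\quad S=K(D+1)+4,\quad \Lambda=(h+1)S,\quad \gamma=\delta^{(\Lambda+1)(D+1)},\quad \zeta=\delta^3\gamma^2\mu.
\]
Note that $\Lambda=O(n\log^4n)$.

\paragraph{Lines.}
A \emph{line} has a set of \emph{sources}, a sequence of stages, and states $y_0,y_1,\dots$, where $y_s$ leads to the output of stage $s$ for $s\ge1$. For each source $\sigma$, the line has its own mixers $\sigma^{(1)}=\mix(\sigma,v_n)$ and $\sigma^{(s+1)}=\mix(\sigma,\sigma^{(s)})$, one per stage, each of weight at most $\zeta$. Thus
\[
\val(\sigma^{(s)})=(1-\eta_{\sigma,s})\val(\sigma),\qquad 0<\eta_{\sigma,s+1}\le\zeta\,\eta_{\sigma,s}.
\]
We call the numbers $\eta_{\sigma,s}$ \emph{penalties}. The slow action of a leaf of stage $s$ leads to $y_{s-1}$. For each source $\sigma$ the leaf has an escape, which leads to $\sigma^{(s)}$.

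A line also has a \emph{brake}. This is a complete binary tree of coins that ends in $L$ controlled \emph{brake states}. Each brake state has an escape leading directly to each source. There are two kinds of line.

\begin{description}
\item[The lane.] Its sources are the main sources. It has $\Lambda$ stages, grouped into consecutive \emph{sections} $0,\dots,h$ of $S$ stages each. The stages of section $q$ have grade $2q+1$. The state $y_0$ is the root of the brake. For $s\ge1$ we put $y_s=\mix(\text{output of stage }s,\,u_n)$. We call this state \emph{tap} $s$, and its weight a \emph{bonus}.

\item[The lock of rank $r$.] Its sources are the main sources and taps $1,\dots,rS$. It has $K$ stages of grade $2r$, and $y_s$ is the output of stage $s$. Its entry is $y_0=\mix(\text{root of the brake},\text{goal})$, whose weight we call a \emph{leak}. Each brake state has one more move, called \emph{on}, which leads to $y_K$.
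\end{description}

Stage $s$ of a line is \emph{passed} if the outputs of stages $1,\dots,s$ are sealed. Stage 0 is always passed. A lock is closed if stage $K$ is passed and all its brake states are on. The lane always counts as open.

\paragraph{Weights.}
There are four families of small numbers: the penalties of the lane, the bonuses, the penalties of the locks, and the leaks. We choose the orders of the mixers so that, for all admissible biases, each number in one family is at most $\zeta$ times each number in the preceding family. The orders needed for the four families are $O(n^5)$, $\tilde O(n^8)$, $\tilde O(n^{10})$ and $\tilde O(n^{12})$.

\paragraph{Copies.}
A slow action has one copy. The move \emph{on} of a brake state has $L$ copies, and each escape of a brake state has $L^3$ copies. The escapes of the leaves, the moves of the OR gates and the moves of the states $\sel_i$ are called \emph{fast}, and have $L^6$ copies. The size is therefore $\tilde O(n^{37})\le n^{38}$. The MDP is stopping for the same reason as before.

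\paragraph{Initial policy.}
All leaves and brake states select the escape for $x_{0,0}$. The other choices are arbitrary.

\subsection{Propositions}

Let $\beta_{\min}$ and $\beta_{\max}$ be the smallest and largest bonus, and let $\epsilon$ be the largest leak. For the lane put $\rho=\Lambda\beta_{\max}$ and $\nu=\mu$. For a lock put $\rho=\epsilon/\gamma$ and $\nu=\mu\beta_{\min}$. By the choice of weights, every penalty $\eta$ of a line satisfies
\begin{equation}\label{eq:scales}
\rho\le\delta\gamma\mu\eta\qquad\text{and}\qquad\eta\le\delta\gamma\nu.
\end{equation}

Follow the walk from a state $y_s$ of an open line until it leaves the line. Every escape that it can take is taken with probability at least $\gamma$. The only other way out is through a bonus to the target or through the leak to the goal, and this has probability at most $\rho$. For a lock, the reason is that each visit to the entry leads to the goal with probability at most $\epsilon$, and to an escape before the next visit with probability at least $\gamma$.

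So every tap has value at most $C+\Lambda\beta_{\max}$, and the entry of an open lock has value at most $C+\Lambda\beta_{\max}+\epsilon/\gamma\le C+\mu/2$. From the entry of a closed lock, the walk reaches the goal with probability 1. Thus Property~\ref{prop:lock} holds.

A source is the \emph{top source} of a line if its value exceeds that of the line's other sources by at least $\nu$. The corresponding escape is the \emph{top escape}. A brake state is \emph{stale} if it selects another escape. A line is \emph{released} if each brake state either selects the top escape, or is on while all stages are passed.

\begin{proposition}\label{prop:line}
Fix a policy and a line that has a top source. Let $c$ be the value of this source, and let $\eta_s$ be its penalties.
\begin{enumerate}[(a)]
\item If stage $s$ is not passed, then $\val(y_s)\le c-\gamma\eta_sc/2$. The top escape is then best at the leaves of stage $s+1$, or at the brake states if $s$ is the last stage.
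\item If some brake state is stale, then the bound in (a) holds for all $s\ge1$, and the top escape is best at all leaves and brake states.
\item In the lane and in an inactive lock, the top escape is best at all brake states.
\item Suppose the line is released and is not an inactive lock. If stage $s-1$ is passed, then the slow action is best at the leaves of stage $s$. The sealed leaves and gates of that stage have value $\val(y_{s-1})$, and the others have less. If all stages of a lock are passed, then \emph{on} is best at its brake states.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\mu\le C\le c\le C+\mu/2$. Since $\eta_1<\nu$, the top escape is better than the other escapes at every leaf and brake state.

(a) The walk from $y_s$ can take an escape at a leaf of some stage $s'\le s$. This escape has appeal at most $(1-\eta_s)c$. So $\val(y_s)\le c+\rho-\gamma\eta_sc\le c-\gamma\eta_sc/2$ by \eqref{eq:scales}. This is less than $c$, and it is less than $(1-\eta_{s+1})c$ when there is a next stage.

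(b) Stages that are not passed are covered by (a). If stage $s\ge0$ is passed, the walk from $y_s$ can take the stale escape. So $\val(y_s)\le c+\rho-\gamma\nu<c-\eta_1$ by \eqref{eq:scales}.

(c) In the lane, the brake states have only escapes. In an inactive lock, the goal and the escapes of the leaves have value below $c$. The walk from $y_K$ leaves through one of these with positive probability, and no way out has value above $c$. So $\val(y_K)<c$.

(d) In the lane, $\val(y_0)=c$. In a lock, the walk from $y_0$ leaves through a top escape of the brake or through the goal. The goal has value at least $C+\mu>c$, so $\val(y_0)>c$. If stage $s-1$ is passed, then $\val(y_{s-1})\ge\val(y_0)\ge c$, while all escapes of leaves have appeal below $c$. The claims follow.
\end{proof}

In the situation of (d), no step can unseal a leaf or gate of stage $s$, so passed stages stay passed. The line stays released as long as the reading and its top source are unchanged. A closed lock is released whatever its top source is, so it stays closed as long as it is not inactive.

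\begin{proposition}\label{prop:top}
Every line has a top source. For the lane it is the top main source. Let $j$ be the number of passed stages of the lane if the lane is released, and let $j=0$ otherwise. Taps $1,\dots,j$ have increasing values above $C$, and the other taps have values below $C$. The top source of the lock of rank $r$ is tap $\min(j,rS)$ if $j\ge1$, and the top main source if $j=0$.
\end{proposition}

\begin{proof}
The claim for the lane is Proposition~\ref{prop:counter}. If $j\ge1$, then $y_0$ has value $C$. All taps have value at most $1-\mu$, so $\val(y_s)\ge\val(y_{s-1})+\mu\beta_{\min}$ for $1\le s\le j$. For $s>j$, Proposition~\ref{prop:line}(a),(b) gives $\val(y_s)\le C-\gamma\eta_sC/2\le C-\beta_{\min}$. The other main sources have value at most $C-\mu$.
\end{proof}

\subsection{Sweeps and good times}

Fix a schedule. The \emph{density} of an interval is the fraction of the $m$ numbers that it offers. For $0\le g\le2h+1$, a \emph{$g$-sweep} is an interval of density at least $(g+\frac12)\Delta$. Let $\psi_g(t)$ be the least $t'$ such that $(t,t']$ is a $g$-sweep. Then $\psi_g(t)>t$, and $\psi_g(t)$ is nondecreasing in both $g$ and $t$. We write $\psi_g^k$ for the $k$-fold iterate.

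Let $J(t)$ consist of $t$ and, for each number, the first step after $t$ that offers it. Let $J^k(t)$ be the set of times obtained from $t$ by $k$ applications of $J$. Then $|J^k(t)|\le(m+1)^k$ and $\psi_g(t)\in J(t)$. We also have
\begin{equation}\label{eq:shortcut}
t'\in J^k(t)\ \text{ and }\ t\le p\le t'\quad\Longrightarrow\quad t'\in J^k(p).
\end{equation}
Indeed, if $p<t'$, consider the first time after $p$ in the chain from $t$ to $t'$. It is the first offer of some number after a time that is at most $p$, and hence also the first offer of that number after $p$.

None of these definitions depends on how the actions are numbered. The next one does.

\begin{defin}
A time $t$ is \emph{good} if every interval $I=(t,t']$ satisfies the following.
\begin{enumerate}[label=(G\arabic*)]
\item If $I$ offers an action to at least half the states of some brake, then it offers every fast move.
\item If $I$ offers \emph{on} to at least half the states of some brake, then it offers every escape of every brake state.
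\item If $I$ is a $0$-sweep, then it offers every move other than the slow actions.
\item For each stage of grade $g$, the interval $I$ offers at least $g\Delta L$ of its slow actions if $I$ is a $g$-sweep, and fewer than $g\Delta L$ if $I$ is not a $(g-1)$-sweep.
\end{enumerate}
\end{defin}

\begin{lemma}\label{lem:good}
Under a uniformly random numbering, each fixed time is good with probability $1-e^{-\Omega(n^3)}$.
\end{lemma}

\begin{proof}
A fixed interval of density $p$ offers a uniformly random set of $pm$ actions. It offers all of $k$ given actions with probability at most $p^k$, and none of them with probability at most $(1-p)^k$. For each density threshold below, it suffices to consider the shortest interval from $t$ that reaches the threshold and the longest that does not.

For (G1), use the threshold $L^{-5}$. Above it, a fast move is missed with probability at most $e^{-L}$. A brake state has at most $L^4$ actions. So below the threshold, half the states of a given brake are offered an action with probability at most $2^LL^{-L/2}\le e^{-L}$. The same computation with the threshold $L^{-2}$ gives (G2). In (G3), a move is missed with probability at most $e^{-\Delta L/2}$. In (G4), Hoeffding's inequality for sampling without replacement \cite{Hoeffding} bounds each failure probability by $e^{-\Delta^2L/2}$. There are polynomially many events, and $\Delta^2L=\Omega(n^3)$.
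\end{proof}

A period $[t,t']$ is \emph{quiet} for a line if the reading and the line's top source are the same at all times $t,\dots,t'-1$. The next two lemmas bound from both sides the time that a line needs to pass a stage.

\begin{lemma}\label{lem:delay}
Let $[t,t']$ be quiet for a line. Suppose that $t$ is good and that at least half the brake states are stale at time $t$. Let $f_0$ be the first time such that $(t,f_0]$ offers every fast move. For $s\ge1$, let $f_s$ be the first time after $f_0$ at which stage $s$ is passed. The following hold for times up to $t'$.
\begin{enumerate}[(a)]
\item At all times before $f_0$, some stale brake state still has its escape from time $t$. At time $f_0$, all leaves select the top escape.
\item If stage $s$ has grade $g$, then $f_s\ge\psi_{g-1}(p)$ for every good time $p\le f_{s-1}$.
\item Suppose the line is the lock of rank $r$ and all times in $J^K(t)$ are good. Then the lock is open at all times before $\psi_{2r-1}^K(t)$. At those of these times that precede $t'$, the top escape is best at its brake states.
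\end{enumerate}
\end{lemma}

\begin{proof}
By (G1), fewer than half the brake states are offered an action before step $f_0$. So one stale state does not switch, and Proposition~\ref{prop:line}(b) gives (a).

By Proposition~\ref{prop:line}(a), the leaves of stage $s$ keep the top escape from time $f_0$ through time $f_{s-1}$. Hence $(f_{s-1},f_s]$ offers at least $g\Delta L$ of their slow actions, and so does $(p,f_s]$. By (G4) the latter interval is a $(g-1)$-sweep, which proves (b).

For the lock, (b) gives $f_s\ge\psi_{2r-1}^s(t)$ by induction. Before $f_0$ it has a stale brake state, and from $f_0$ until just before $f_K$ its last stage is not passed. So (c) follows from Proposition~\ref{prop:line}(a),(b).
\end{proof}

\begin{lemma}\label{lem:progress}
Let $[t,t']$ be quiet for a line that is not an inactive lock. Suppose that at time $t$ the line is released and stage $s-1$ is passed, and that all times in $J^D(t)$ are good. Let stage $s$ have grade $g$, and let $f\ge t$ be the first time at which it is passed. Then $\min(f,t')\le\psi_g^{D+1}(t)$. If $f\le t'$, then $f\in J^{D+1}(t)$.
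\end{lemma}

\begin{proof}
Proposition~\ref{prop:line}(d) applies throughout. By (G4), after one $g$-sweep the leaves that are on make the output true. Consider the gates that these leaves make true. An AND gate is sealed as soon as both its inputs are. An OR gate with a sealed input is sealed once a move to that input has been offered. So by (G3), after $d$ further sweeps all true gates of depth at most $d$ are sealed. This proves the first claim.

For the second, we show by induction that if a leaf or gate of depth $d$ is first sealed at a time $b\in[t,t']$, then $b\in J^{d+1}(t)$. This is clear if $b=t$. A leaf becomes sealed at the first offer of its slow action. An AND gate becomes sealed at the same time as one of its inputs. The same holds for an OR gate, unless in step $b$ it takes an action to an input that was first sealed at a time $b'<b$. In that case the action was not offered in $(b',b-1]$, since otherwise the gate would have been sealed earlier. So $b\in J(b')$.
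\end{proof}

\subsection{Main theorem}

We now follow the run from one reading to the next.

\paragraph{Invariant.}
In the lane and in every active lock, at least half the brake states are stale.

\medskip
The initial policy has reading $(0)$ and top main source $x_{n,0}$, so it satisfies the invariant. Put $H=\Lambda(D+2)=O(n\log^6n)$.

\begin{lemma}\label{lem:epoch}
Suppose that the invariant holds at time $T$ and that all times in $J^{2H}(T)$ are good. Suppose there is an active lock, and let $r$ be the least rank of one. Then the reading changes at some first time $T'>T$. The new reading is the successor of the old one, the invariant holds at $T'$, and
\[
\psi_{2r-1}(T)\le T'\le\psi_{2r}^H(T),\qquad T'\in J^H(T).
\]
\end{lemma}

\begin{proof}
We refer to locks by their ranks, and for now we allow $T'=\infty$. Retained locks stay closed through time $T'$. By Property~\ref{prop:lock} and Proposition~\ref{prop:counter}, a state $\sel_i$ can leave a retained lock only for a closed active lock. So the reading cannot change until an active lock is closed. Every time whose goodness we use is obtained by at most $S$ applications of $J$ from a time that we show to be in $J^H(T)$.

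\paragraph{The lane.}
The period $[T,T']$ is quiet for the lane, and the statements in this paragraph hold up to time $T'$. By Proposition~\ref{prop:line}(c) and (G3), the lane becomes released at a time in $J(T)$ that is at most $\psi_0(T)$. By Lemma~\ref{lem:delay}(a) and Proposition~\ref{prop:line}(b), none of its leaves is on at that time. Put $\tau_0=T$, and let $\tau_s$ be the first time after the release at which stage $s$ is passed. If that stage has grade $g$ and $\tau_{s-1}<T'$, then Lemmas~\ref{lem:delay}(b) and~\ref{lem:progress} give
\begin{equation}\label{eq:lane}
\begin{gathered}
\min(\tau_s,T')\le\psi_g^{D+2}(\tau_{s-1}),\\
\tau_s\ge\psi_{g-1}(\tau_{s-1})\quad\text{and}\quad\tau_s\in J^{D+2}(\tau_{s-1})\qquad\text{if }\tau_s\le T'.
\end{gathered}
\end{equation}
From time $\tau_s$ until just before $\min(\tau_{s+1},T')$, we have $j=s$ in Proposition~\ref{prop:top}.

\paragraph{Phase 1: the lane holds back the active locks.}
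Let $r'$ be an active lock. Suppose that $s<r'S$, that $\tau_s<T'$, and that at least half the brake states of the lock are stale at $\tau_s$. Stage $s+1$ of the lane has grade at most $2r'-1$. Since $K>D+2$, \eqref{eq:lane} gives
\[
\min(\tau_{s+1},T')<\psi_{2r'-1}^K(\tau_s).
\]
By Lemma~\ref{lem:delay}(c), the lock stays open through time $\min(\tau_{s+1},T')$, and until then the top escape is best at its brake states. If $\tau_{s+1}<T'$, then $(\tau_s,\tau_{s+1}]$ is a $0$-sweep, so all the brake states take this escape. At time $\tau_{s+1}$ the top source becomes tap $s+1$, and they are all stale.

By the invariant and induction, this applies to every $s<r'S$ with $\tau_s<T'$. In particular, all active locks are open through time $b=\tau_{rS}$, and $b<T'$.

\paragraph{Phase 2: lock $r$ is engaged.}
The period $[b,T']$ is quiet for lock $r$, and all its brake states are stale at $b$. Unless the reading changes first, the following happen in order.
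\begin{enumerate}
\item All its brake states take the top escape, by Lemma~\ref{lem:delay}(c). The lock is then released.
\item Its $K$ stages are passed, by Lemma~\ref{lem:progress}.
\item All its brake states take the move \emph{on}, by Proposition~\ref{prop:line}(d). The lock is then closed.
\item If the lock is $(i,a)$ with $a$ odd, then $\sel_i$ selects it, or selects a closed lock of higher rank.
\end{enumerate}
Items 1, 3 and 4 each take at most one $0$-sweep, and item 2 takes at most $K(D+1)$ successive $2r$-sweeps. Hence $T'\le\psi_{2r}^{S-1}(b)$.

Section $r$ of the lane has grade $2r+1$, so by \eqref{eq:lane} it cannot be completed by this time. Thus every $s$ with $\tau_s<T'$ satisfies $s<(r+1)S$. By Phase 1, all active locks of rank above $r$ stay open through time $T'$. Therefore $T'$ is the time at which lock $r$ is engaged.

Each of items 1, 3 and 4 is already complete when it starts, or is completed at the first offer of some action after its start. So $T'\in J^{S-1}(b)$. With \eqref{eq:lane}, we obtain $T'\in J^H(T)$ and $T'\le\psi_{2r}^H(T)$. Lemma~\ref{lem:delay}(c) gives $T'\ge\psi_{2r-1}(b)\ge\psi_{2r-1}(T)$.

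\paragraph{Phase 3: the invariant is restored.}
Let lock $r$ be $(i,a)$. If $a$ is odd, then the locks at level $i-1$, if there are any, were inactive. The period $[b,T']$ is quiet for them and contains a $0$-sweep. By Proposition~\ref{prop:line}(c), all their brake states select a tap at time $T'$, so these locks are open. In all cases, the new reading is the successor of the old one.

The brake states of the lane select the old top main source, so they are stale at $T'$. By Proposition~\ref{prop:top}, every brake state that selects a tap is then stale too. This establishes the invariant for the lane and for the newly active locks.

The other active locks are the previously active ones of rank above $r$. Fix one, and let $\tau_s$ be the last of the times $\tau_0,\tau_1,\dots$ before $T'$. Then $s\ge rS\ge2$. By Phase 1, all its brake states select tap $s-1$ at time $\tau_s$, and tap $s$ is their best move until $T'$. By Proposition~\ref{prop:top}, the only moves that can improve on tap $s-1$ in this period are tap $s$ and \emph{on}. If $(\tau_s,T']$ offers \emph{on} to fewer than half of the brake states, then the others select a tap at time $T'$. Otherwise, by (G2), all of them select tap $s$. In both cases at least half are stale at $T'$.
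\end{proof}

\begin{theorem}\label{thm:main}
The full construction is a reachability MDP of size at most $n^{38}$. Fix any schedule, and number the actions uniformly at random. With probability $1-e^{-\Omega(n^3)}$, the run from the initial policy has at least $2^n$ iterations, simultaneously for all admissible biases and all ways of breaking ties. Consequently, for every oblivious rule there is a numbering for which the same holds with probability $1-e^{-\Omega(n^3)}$ over the choice of the schedule.
\end{theorem}

\begin{proof}
Let $\mathcal T_0=\{0\}$. Let $\mathcal T_{q+1}$ be the union of the sets $J^H(\psi_g^k(p))$ over all $p\in\mathcal T_q$, all $0\le g\le2h+1$, and all $0\le k\le2^{n+2}H$. These sets increase with $q$ and depend only on the schedule. The union of the sets $J^{2H}(p)$ over $p\in\mathcal T_h$ has size at most
\[
\Big((2h+2)\,(2^{n+2}H+1)\,(m+1)^H\Big)^h(m+1)^{2H}=\exp\big(O(n^2\log^7n)\big).
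\]
By Lemma~\ref{lem:good}, all times in this union are good with probability $1-e^{-\Omega(n^3)}$. This event does not involve the biases or the ties. Assume that it holds.

List the readings in lexicographic order, and let $r_k$ be the least rank of an active lock in the $k$-th one. Put $T_0=0$, and let $T_k$ be the time of the $k$-th change of reading. We show by induction that Lemma~\ref{lem:epoch} applies at $T_{k-1}$ and that $T_k\in\mathcal T_{h+1-r_k}$. The lemma applies because $T_{k-1}\in\mathcal T_h$ and the invariant holds at $T_{k-1}$.

Write $r=r_k$. Let $k'<k$ be the last index with $r_{k'}>r$, or 0 if there is none. Then $T_{k'}\in\mathcal T_{h-r}$. A lock stops being retained only when a lock of higher rank is engaged, so $r_l<r$ for all $k'<l<k$. There are fewer than $2^{n+2}$ such indices, and the upper bound of Lemma~\ref{lem:epoch} gives
\[
T_{k-1}\le\psi_{2r-1}^{2^{n+2}H}(T_{k'}).
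\]
Let $p$ be the first time in the sequence $T_{k'},\psi_{2r-1}(T_{k'}),\psi^2_{2r-1}(T_{k'}),\dots$ that is at least $T_{k-1}$. By monotonicity and the lower bound of Lemma~\ref{lem:epoch},
\[
T_{k-1}\le p\le\psi_{2r-1}(T_{k-1})\le T_k.
\]
Since $T_k\in J^H(T_{k-1})$, \eqref{eq:shortcut} gives $T_k\in J^H(p)\subseteq\mathcal T_{h+1-r}$. This completes the induction.

So the run visits all $3\cdot2^n-2$ readings, which takes at least $2^n$ iterations. The last statement follows by averaging over the numberings.
\end{proof}

Apart from ties, the behavior of Howard's PI, Random-Edge and Random-Bland does not depend on the numbering. This gives the following.

\begin{corollary}
On the full construction, started at the initial policy and with any admissible biases, Howard's PI takes at least $2^n$ iterations. Random-Edge and Random-Bland do so with probability $1-e^{-\Omega(n^3)}$.
\end{corollary}

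Theorems~\ref{thm:rf} and~\ref{thm:main} also hold for the total reward criterion. Let the target move to the losing sink with reward 1, and let all other rewards be 0. Perturbing this reward to any positive number only rescales the values.

\section{Larger perturbations}

\subsection{Random biases}

Among polynomially many uniformly random biases, some will not be admissible. A small gadget removes this problem.

\begin{theorem}\label{thm:random}
The simple and full constructions can be enlarged by a constant factor so that the following holds. Let the biases be independent, with densities on $[0,1]$ bounded by a constant $\phi$. Then with probability $1-O(1/n)$ over the biases, the lower bounds of Theorems~\ref{thm:rf} and~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
Replace each coin by a complete binary tree of coins with $d=79$ levels, in which every bottom coin has the two original successors. The tree acts as a single coin, and the controlled actions are unchanged. It suffices to show that all these effective biases are admissible with probability $1-O(1/n)$.

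Put $\theta=(2^d/n)^{1/2}$, and call a coin \emph{extreme} if its bias is outside $[\theta,1-\theta]$. In one tree, follow the likelier branch from the root down. Each of the $d-1$ coins on this path above the bottom level gives a route: leave the path at that coin, and then follow likelier branches to a bottom coin. If neither the coin at which the route leaves nor its bottom coin is extreme, then each original successor is reached with probability at least $2^{-d}\theta^2=\delta$.

These pairs of coins are disjoint for different routes. So an inadmissible effective bias requires at least $d-1$ extreme coins in the tree. This has probability at most $2^{d^2}(2\phi\theta)^{d-1}=O(n^{-39})$, and there are at most $n^{38}$ trees.
\end{proof}

The effective bias of a tree is an average of the biases of its bottom coins. So the enlarged constructions are also robust to all admissible biases.

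\subsection{Adversarial biases}

A \emph{round} of a schedule is an interval that offers every action.

\begin{theorem}\label{thm:easy}
For every stopping coin MDP with $N\ge3$ states, there are biases in $\{\frac1N,1-\frac1N\}$ for which every schedule reaches an optimal policy, from every initial policy, within $O(N^2\log N)$ rounds. With these biases, Howard's PI takes $O(N^2\log N)$ iterations, Cunningham's rule takes $O(mN^2\log N)$, and Random-Edge takes $O(m\log m\cdot N^2\log N)$ in expectation.
\end{theorem}

\begin{proof}
Let the agent also choose the bias of each coin from $\{\frac1N,1-\frac1N\}$. This larger MDP is stopping. Let $V^*$ be its optimal values, and let $\sigma$ be an optimal choice at the original controlled states. Call an edge \emph{tight} if it is selected by $\sigma$, or if it leads from a coin to a successor whose value $V^*$ is at least that of the other successor. The value $V^*$ does not decrease along tight edges.

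We claim that every state has a tight path to a sink. Otherwise, let $Z$ be the set of states of largest value among those that have none. Tight edges from $Z$ stay in $Z$. A coin in $Z$ has the same value as its better successor, so both its successors have that value and both its edges are tight. Thus under $\sigma$ the walk never leaves $Z$, which is impossible in a stopping MDP.

At each coin, put probability $1-\frac1N$ on the first edge of a shortest tight path to a sink. These biases are optimal in the larger MDP. So once they are fixed, $\sigma$ is an optimal policy with values $V^*$. From every state, it reaches a sink within $N$ transitions with probability at least $(1-\frac1N)^N\ge\frac14$.

Let $P$ be the transition matrix of $\sigma$ restricted to the non-sink states. Let $V$ and $V'$ be the values before and after a round. Every action of $\sigma$ is offered in the round, and values never decrease. So $V'(s)$ is at least the expectation of $V$ after one transition of $\sigma$ from $s$. That is, $0\le V^*-V'\le P(V^*-V)$. After $kN$ rounds, all values are within $(3/4)^k$ of optimal.

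By Cramer's rule and Hadamard's inequality, every value of every policy is a rational number with denominator at most $(2N)^N$. A value that is not optimal therefore differs from the optimum by at least $(2N)^{-2N}$, and $k=O(N\log N)$ suffices. A round takes one step for Howard's PI, $m$ steps for Cunningham's rule, and $O(m\log m)$ steps in expectation for Random-Edge.
\end{proof}

\section{Connections to the Simplex Algorithm}

The linear program of a stopping MDP has one variable for each action, and its feasible bases are the policies. The reduced cost of an action is its appeal minus the value of its state, so a single improving switch is a Simplex pivot \cite{Puterman,FHZ11}. The variables of the coins are always basic and can be eliminated.

A schedule of single actions is therefore a pivoting rule that scans the columns in a predetermined sequence, and pivots whenever it finds a positive reduced cost. By Theorems~\ref{thm:rf} and~\ref{thm:main}, Random-Facet and every such rule, deterministic or randomized, need $2^{m^{\Omega(1)}}$ expected pivots on some linear programs with $m$ variables. This holds under the MDP-preserving perturbations defined in \cite[Section 6]{CY}. It is not a statement about the model of \cite{ST}, where zero entries are perturbed as well.

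\section{Conclusion}

When the graph of an MDP is preserved, noise in the probabilities does not make Random-Facet or any oblivious variant of Policy Iteration polynomial. This is so even if the probabilities are replaced by uniformly random ones. For Howard's PI and Random-Edge, every stopping coin MDP does have easy biases, but on our graphs random biases are unlikely to be easy.

Several questions remain. Our schedules do not know which actions share a state. Does a bound of the form $2^{M^c}$ hold for schedules that do, and in particular on MDPs with two actions per state? Can Zadeh's rule, which adapts to the run, be handled under perturbations as large as ours? Finally, where between $N^{-c}$ and $1/N$ is the threshold for $\delta$ at which an adversary choosing biases in $[\delta,1-\delta]$ can always make Howard's PI polynomial?

\end{document}
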